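# A Short Proof of the Regret Bound for the Diversifying Perceptron

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Diversifying Perceptron of Raman, Shivaswamy and Joachims learns diverse rankings from implicit feedback. Their main theorem bounds its regret when each ranking is only approximately optimal for the current weights. The original proof solves a nonlinear recurrence by a strong induction with two undetermined constants, followed by an optimization. We give a proof in which this recurrence never arises. Each update is split into an ordinary perceptron step and a short remainder, and one application of the triangle inequality then controls the weight vector. The argument is self-contained and has no parameters to tune. It gives the theorem with smaller constants in both the approximation term and the $1/\sqrt{T}$ term. An example shows that the new approximation term is attained.

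**Categories and Subject Descriptors**

H.3.3 [**Information Search and Retrieval**]: Retrieval Models; I.2.6 [**Artificial Intelligence**]: Learning

**General Terms**

Algorithms, Theory

**Keywords**

Coactive Learning, Perceptron, Approximate Inference, Submodularity

## 1. INTRODUCTION

The value of a search result or a recommendation depends on what is shown with it. A traveler who asks for five things to do in a city may welcome one museum and have little use for a fourth. Submodular utility functions describe such preferences, but maximizing them is hard in general. A system that learns such a utility must therefore present rankings that are only approximately optimal, even by its own current estimate.

Raman, Shivaswamy and Joachims [13] showed that a perceptron tolerates this. Their Theorem 1 bounds the average regret by a term for noise in the feedback, a term for the approximation, and a term of order $1/\sqrt{T}$. Most of the proof is spent bounding the length of the weight vector. With exact maximization this is easy, because every update has a non-positive inner product with the current weights. With approximate maximization the inner product can be positive, and it can grow with the weights.

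In this paper, we restore the non-positive inner product by scaling the feedback vector, in the analysis only, by the approximation factor. What is left of the update is a short vector, which we charge at its length. The algorithm is unchanged, no assumption is added, and the resulting bound implies that of [13] over its whole range of parameters.

## 2. RELATED WORK

Shivaswamy and Joachims [14] introduced coactive learning and adapted Novikoff's perceptron argument [10] to it, assuming exact maximization. Our passage from a norm bound to a regret bound is theirs, and it is also used in [13].

The closest work is [13] itself, which contains the only proof of its Theorem 1 that we know of. In the notation introduced below, that proof derives

$$\|\mathbf w_{t+1}\|^2\le \|\mathbf w_t\|^2+2\beta R\|\mathbf w_t\|+4R^2 .$$

It then assumes $\|\mathbf w_t\|\le c_1R(t+c_2)$ for all earlier rounds, unrolls and sums the recurrence, chooses $c_1$ and $c_2$ in terms of an auxiliary $\epsilon$ by comparing coefficients, and minimizes over $\epsilon$. Our proof needs none of these steps. Later work extends the model to populations of users [12]. The related problem of online inverse optimization has been studied with other algorithms and an exact optimization oracle (e.g. [2, 5]). Huang et al. [7] handle inexact search in the structured perceptron by changing the update.

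Both of our ingredients have precedents. Comparing an approximate optimizer with competitors scaled by the approximation factor is standard in online learning with approximation algorithms [8, 4]. Our potential, the square root of a squared norm plus a budget for the remaining rounds, comes from the minimax analysis of online linear games by Abernethy et al. [1]. Bounds consisting of a constant plus an $\mathcal O(1/\sqrt T)$ term are also familiar from Blackwell approachability [3; 11, Section 1.2.3]. Our contribution is to combine the two ingredients for the unmodified algorithm of [13]. The proof of our main theorem uses no result from these works.

## 3. LEARNING PROBLEM AND MODEL

We use the model of [13]. In round $t=0,\dots,T-1$, the learner receives a corpus $\mathbf x_t$ and shows a ranking $\mathbf y_t\in\mathcal Y$. The user's behavior yields a **feedback ranking** $\bar{\mathbf y}_t\in\mathcal Y$, for example by moving the documents that were read to the top. The user has a utility $U$ that the learner never sees, and $\mathbf y_t^*$ denotes a maximizer of $U(\mathbf x_t,\cdot)$.

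For $\alpha\in(0,1]$, the feedback is **$\alpha$-informative** with slacks $\xi_t$ if

$$U(\mathbf x_t,\bar{\mathbf y}_t)-U(\mathbf x_t,\mathbf y_t)=\alpha\big(U(\mathbf x_t,\mathbf y_t^*)-U(\mathbf x_t,\mathbf y_t)\big)-\xi_t. \tag{1}$$

The average **regret** after $T\ge1$ rounds is

$$REG_T:=\frac1T\sum_{t=0}^{T-1}\big(U(\mathbf x_t,\mathbf y_t^*)-U(\mathbf x_t,\mathbf y_t)\big). \tag{2}$$

## 4. MODELING RELEVANCE AND DIVERSITY

The utility is linear in a feature map $\phi$ with values in $\mathbf R^m$ and bounded Euclidean norm:

$$U(\mathbf x,\mathbf y)=\mathbf w^\top\phi(\mathbf x,\mathbf y),\qquad \|\phi(\mathbf x,\mathbf y)\|\le R. \tag{3}$$

We abbreviate $\phi_t:=\phi(\mathbf x_t,\mathbf y_t)$ and $\bar\phi_t:=\phi(\mathbf x_t,\bar{\mathbf y}_t)$.

In [13], $\mathbf w\ge0$, and each coordinate of $\phi$ is a non-negative monotone submodular function of the top $k$ documents. For instance, under MAX aggregation of boolean word features, coordinate $j$ records whether any of these documents contains word $j$.

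Given an estimate $\mathbf w_t$, the procedure $GreedyRanking(\mathbf w_t,\mathbf x_t)$ fills $k$ positions in turn. Each time it takes the unused document with the largest estimated gain, breaking ties in favor of the one listed first. Write its approximation factor as

$$\frac1{1+\beta}=1-\gamma,\qquad\text{where }\beta\ge0\text{ and }\gamma:=\frac{\beta}{1+\beta}\in[0,1).$$

As in [13], the analysis uses this guarantee only against the feedback ranking:

$$\mathbf w_t^\top\phi_t\ \ge\ (1-\gamma)\,\mathbf w_t^\top\bar\phi_t\qquad\text{for all }t. \tag{4}$$

Nemhauser, Wolsey and Fisher [9] proved that, for a non-negative monotone submodular function, $k$ greedy steps achieve at least a fraction $1-(1-1/k)^k$ of the best value of a $k$-element set. Hence (4) holds with $\gamma=(1-1/k)^k$, and so also with $\gamma=1/e$, whenever $\mathbf w_t\ge0$. For weights of arbitrary sign, the approximation guarantee is a hypothesis of the theorem, both in [13] and here.

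## 5. ONLINE LEARNING ALGORITHMS

Section 5.1 proves the main theorem. Section 5.2 carries the proof over to the clipped algorithm. The exponentiated algorithm of [13] has a separate analysis, which we do not revisit.

### 5.1 Diversifying Perceptron

---
**Algorithm 1** Diversifying Perceptron [13].

Set $\mathbf w_0\leftarrow\mathbf 0$. For $t=0,\dots,T-1$:

1. Receive $\mathbf x_t$ and show $\mathbf y_t\leftarrow GreedyRanking(\mathbf w_t,\mathbf x_t)$.
2. Receive $\bar{\mathbf y}_t$ and set $\mathbf w_{t+1}\leftarrow\mathbf w_t+\bar\phi_t-\phi_t$.

---

The theorem below states two bounds for this algorithm. The first is the one our argument produces. The second is Theorem 1 of [13].

**THEOREM 1.** *Let the utility be given by (3) for any $\mathbf w\in\mathbf R^m$, and suppose that (1) and (4) hold. Then Algorithm 1 satisfies*

$$REG_T\le\frac1{\alpha T}\sum_{t=0}^{T-1}\xi_t+\frac{\gamma R\|\mathbf w\|}{\alpha}+\frac{(2-\gamma)R\|\mathbf w\|}{\alpha\sqrt T}. \tag{5}$$

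*In particular, if $\beta\le2$, then*

$$REG_T\le\frac1{\alpha T}\sum_{t=0}^{T-1}\xi_t+\frac{\beta R\|\mathbf w\|}{\alpha}+\frac{\sqrt2\sqrt{4-\beta^2}\,R\|\mathbf w\|}{\alpha\sqrt T}. \tag{6}$$

PROOF. Split the update as

$$\mathbf w_{t+1}=\mathbf w_t+\mathbf v_t+\gamma\bar\phi_t,\qquad \mathbf v_t:=(1-\gamma)\bar\phi_t-\phi_t .$$

Then $\mathbf w_t^\top\mathbf v_t\le0$ by (4), and $\|\mathbf v_t\|\le c:=(2-\gamma)R$. Hence $\|\mathbf w_t+\mathbf v_t\|^2\le\|\mathbf w_t\|^2+c^2$.

Let $N_t$ be the length of the vector $(\mathbf w_t,\ c\sqrt{T-t})\in\mathbf R^{m+1}$. Separating $(\gamma\bar\phi_t,0)$ by the triangle inequality gives, for $t<T$,

$$N_{t+1}\ \le\ \sqrt{\|\mathbf w_t+\mathbf v_t\|^2+c^2(T-t-1)}+\gamma R\ \le\ N_t+\gamma R. \tag{7}$$

Since $N_0=c\sqrt T$ and $N_T=\|\mathbf w_T\|$, we obtain $\|\mathbf w_T\|\le\gamma RT+c\sqrt T$. By (1)–(3) and the Cauchy–Schwarz inequality,

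$$\alpha T\,REG_T-\sum_{t=0}^{T-1}\xi_t=\sum_{t=0}^{T-1}\mathbf w^\top(\bar\phi_t-\phi_t)=\mathbf w^\top\mathbf w_T\le\|\mathbf w\|\big(\gamma RT+c\sqrt T\big), \tag{8}$$

which is (5).

As $T\ge1$, the right side of (5) is non-decreasing in $\gamma$, so we may replace $\gamma$ by $\beta\ge\gamma$. This gives (6), because $2-\beta\le\sqrt{(2-\beta)(2+\beta)}$ for $0\le\beta\le2$. □

For $\beta=0$, the bound (5) is exactly the bound of [14]. For the greedy factor $1-1/e$, we have $\gamma=1/e$ and $\beta=1/(e-1)$. (The value $1/(e+1)$ given in the discussion in [13] appears to be a misprint.) The multiplier of $R\|\mathbf w\|/\alpha$ is then about $0.37+1.63/\sqrt T$ in (5), compared with $0.58+2.71/\sqrt T$ in (6).

The theorem also covers expected $\alpha$-informative feedback, for which [13] omits the proof. In that model, (1) holds with its left side replaced by the conditional expectation over the user's response, and with a slack $\bar\xi_t$. Define $\xi_t$ on each realization by (1), so that $\mathbf E[\xi_t]=\mathbf E[\bar\xi_t]$. Taking expectations in (5) gives the same bound for $\mathbf E[REG_T]$, with $\mathbf E[\bar\xi_t]$ in place of $\xi_t$.

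### 5.2 Clipped Perceptron

To keep the greedy guarantee valid in every round, [13] also considers the update

$$\mathbf w_{t+1}\leftarrow\max(\mathbf w_t+\bar\phi_t-\phi_t,\ \mathbf 0),$$

where the maximum is taken in each coordinate. The next statement contains Corollary 2 of [13], and it relies on the same two properties of clipping.

**COROLLARY 2.** *If $\mathbf w\ge0$, Theorem 1 also holds for the clipped algorithm. For non-negative monotone submodular features, this algorithm always satisfies (4) with $\gamma=(1-1/k)^k$.*

PROOF. Clipping cannot lengthen a vector, so (7) still holds. It cannot decrease the inner product with $\mathbf w\ge0$, so (8) holds with its second equality replaced by $\le$. The last claim follows from Section 4, since every $\mathbf w_t$ is non-negative. □

## 6. CAN THE APPROXIMATION TERM BE REDUCED?

The term $\gamma R\|\mathbf w\|/\alpha$ in (5) does not vanish as $T$ grows. We show that its coefficient cannot be lowered, even for MAX features and perfect feedback. The instance is the classical worst case for greedy coverage (see e.g. [6]), rearranged in each round according to the current weights. It plays no part in the proof of Theorem 1.

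**PROPOSITION 3.** *Let $k\ge2$ and $\gamma=(1-1/k)^k$. There is an instance with MAX features, $\alpha=1$ and all $\xi_t=0$, on which both algorithms satisfy (4) and have $REG_T=\gamma R\|\mathbf w\|>0$ for every $T$.*

PROOF. Take $m=k^k$ words, $\mathbf w=(1,\dots,1)$ and $R=\sqrt m$. Documents are sets of words, and the utility of a ranking is the number of words it covers.

Suppose that $\mathbf w_t\ge0$, as is true for $t=0$, and list the words in non-increasing order of their weight in $\mathbf w_t$. For $i=1,\dots,k$, let $G_i$ consist of the first $1/k$ of the words outside $G_1\cup\dots\cup G_{i-1}$. The words outside this union form a final segment of the list, whose length $m(1-1/k)^{i-1}$ is a multiple of $k$. Let $B_j$ consist of the words whose position is congruent to $j$ modulo $k$. The corpus $\mathbf x_t$ is $G_1,\dots,G_k,B_1,\dots,B_k$, in this order.

Once $G_1,\dots,G_{i-1}$ have been chosen, no document contains more than $|G_i|$ uncovered words. The document $G_i$ contains the $|G_i|$ heaviest of them and is listed first among the unused documents, so it is chosen next. Thus $\mathbf y_t=(G_1,\dots,G_k)$, which misses $\gamma m$ words.

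The user returns $\bar{\mathbf y}_t=(B_1,\dots,B_k)$. This ranking covers every word and is optimal, so (1) holds with $\alpha=1$ and $\xi_t=0$. Moreover $\bar\phi_t-\phi_t\ge0$, so $\mathbf w_{t+1}\ge0$, clipping has no effect, and the construction can be repeated. Inequality (4) holds by Section 4, and the regret in every round is $\gamma m=\gamma R\|\mathbf w\|$. □

## 7. CONCLUSIONS

We gave a short proof of the regret bound for the Diversifying Perceptron. Under approximate inference, each update is an ordinary perceptron step plus a vector of length at most $\gamma R$. The single estimate (7) accounts for both parts and replaces the recurrence, the choice of constants and the optimization in the original proof. The resulting bound is sharper, holds for every approximation factor, and has an approximation term that the greedy algorithm attains.

## References

[1] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

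[2] A. Bärmann, A. Martin, S. Pokutta, and O. Schneider. An online-learning approach to inverse optimization. arXiv:1810.12997, 2018.

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[4] D. Garber and M. Massalha. Blackwell's approachability with approximation algorithms. arXiv:2502.03919, 2025.

[5] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[6] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 45(6):615–627, 1998.

[7] L. Huang, S. Fayong, and Y. Guo. Structured perceptron with inexact search. In *NAACL-HLT*, pages 142–151, 2012.

[8] S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. In *STOC*, 2007.

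[9] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[10] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[11] V. Perchet. Approachability, regret and calibration; implications and equivalences. arXiv:1301.2663, 2013.

[12] K. Raman and T. Joachims. Learning socially optimal information systems from egoistic users. In *ECML/PKDD*, pages 128–144, 2013.

[13] K. Raman, P. Shivaswamy, and T. Joachims. Online learning to diversify from implicit feedback. In *KDD*, 2012.

[14] P. Shivaswamy and T. Joachims. Online structured prediction via coactive learning. In *ICML*, 2012.
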